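# Optimal trade execution under small market impact with unobserved liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study portfolio liquidation with linear price impact and no bid-ask spread as the instantaneous impact factor $\eta$ tends to zero. The investor sees prices and public information, but need not see the liquidity parameters. The transient impact factor is a known affine function of the total (permanent plus transient) one. For bounded coefficients, we prove that the limiting cost is the same as if the total impact factor were observed. If this factor is an Itô process and a convexity condition holds, the full-information limit is attained exactly when the limiting full-information portfolio is adapted to this factor and the public information. We then consider a smooth elliptic model with one hidden factor, on which total impact depends in a non-degenerate monotone way. The excess cost is $O(\eta^{1/3})$ and at least $(\Lambda+o(1))\eta^{1/3}$, against $O(\eta^{1/2})$ under full information. The constant $\Lambda$ is explicit, and it is positive whenever the limiting portfolio has a diffusion component in the hidden noise. If the transient impact factor is constant, $\Lambda$ is the exact asymptotic constant.

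## 1 Introduction

Models of optimal liquidation mostly descend from that of Almgren and Chriss [3], where impact is instantaneous and permanent, or from that of Obizhaeva and Wang [19], where it decays over time. Graewe and Horst [11] combined instantaneous and transient impact under stochastic resilience. Horst and Kivman [12] let the instantaneous impact factor $\eta$ tend to zero in that model. They showed that optimal portfolios converge to the solution of a liquidation problem with semimartingale strategies. This offers an explanation for the Brownian component that Carmona and Webster [7] found in the inventories of large traders. Ackermann, Kruse and Urusov [1, 2] solved the problem with $\eta=0$ for stochastic order book depth. Nutz and Voss [18] obtained the sharp convergence rate $\sqrt\eta$ for deterministic liquidity and random targets.

In all these works the investor knows the current liquidity parameters. The limit in [12] has a Brownian component precisely because she responds to each of their fluctuations. Impact and resilience, however, describe how prices react to her own orders, and they have to be inferred from that reaction. Her trades then serve both to liquidate and to gather information. This is a dual control problem, with a filter that is in general infinite-dimensional. We ask whether the semimartingale strategy still emerges as $\eta\to0$, and at what cost.

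Let $\Gamma$ be the total impact factor, that is, the immediate price move per share traded. We assume that its transient part is a known affine function of $\Gamma$. This covers the model of [12] as well as purely transient impact with bounded stochastic depth. We prove three results.

1. **The total impact factor is learned for free.** For bounded coefficients, with no Markov or continuity assumption, the small impact limit of the value does not change if $\Gamma$ is made public (Theorem 2.1).

2. **No other hidden information is free.** Let $\Gamma$ be an Itô process satisfying a convexity condition. The full-information limit is attained if and only if the limiting full-information portfolio is adapted to $\Gamma$ and the public information (Theorem 2.4). In the model of [12], an investor who sees only prices therefore suffers a non-vanishing loss whenever that portfolio is random.

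3. **Learning obeys a cube-root law.** Consider a smooth elliptic model with one hidden factor that can be recovered from $\Gamma$ in the sense of (2.8) below. If the limiting portfolio has a diffusion component in the hidden noise, the excess cost has exact order $\eta^{1/3}$. When the transient impact factor is constant, as in [12], we compute the leading coefficient in closed form (Theorem 2.7).

In the third situation, the squared trading rate of a good strategy is of order $\eta^{-2/3}$, whereas it is $O(\eta^{-1/2})$ under full information. To leading order, instantaneous impact costs are thus paid for information.

Partial information in execution problems has been studied for latent drifts and order flow regimes by Casgrain and Jaimungal [8], Colaneri et al. [10] and Chevalier et al. [9]. Baradel et al. [5] treat Bayesian revision of impact parameters by dynamic programming. The works closest to ours in purpose are those of Park and Van Roy [20] and Neuman and Zhang [17]. They bound the regret of learning a fixed impact model over a long horizon or over many episodes. Here the unknown parameter moves during a single liquidation. We know of no earlier result on the small impact limit in this situation. Cube-root trade-offs between exploration and tracking also occur in dynamic pricing with changing demand; see Keskin and Zeevi [13].

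Our upper bounds use a rapidly alternating trading rate. Such test signals are classical in adaptive control [4]. What is particular to our model is that they carry a fixed amount of information on $\Gamma$ while their permanent and transient impact costs vanish. The main difficulty is a lower bound valid for all adaptive ways of probing. We localize to time windows of order $\eta^{1/3}$, in the spirit of the fully observed tracking bounds of Cai et al. [6]. In each window we compare the investor's observations in total variation with a conditionally Gaussian experiment, and then use a pathwise inequality for its Riccati equation.

As in [12], purchases are allowed and there is no spread. Our probing strategies use both features.

Section 2 states the results, and Sections 3 and 4 prove them. Two general lemmas on controlled observations are collected in the appendix.

**Notation.** All $\sigma$-fields on the complete probability space $(\Omega,\mathcal F,\mathbb P)$ contain the null sets. We write $\mathcal C$ for the space of continuous paths starting at zero, $(\mathcal B_t)$ for its canonical filtration and $\mathbb W$ for Wiener measure. The space $\mathcal L^2(\mathbb F)$ consists of the $\mathbb F$-progressive processes with $\|X\|^2:=\mathbb E\int_0^TX_t^2\,dt<\infty$. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$, and $|\xi|_1:=\int_0^T|\xi_t|\,dt$. Constants $C$ may change from line to line.

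## 2 Problem formulation and main results

Section 2.1 identifies the information that becomes free as $\eta\to0$. Section 2.2 determines its cost for small positive $\eta$.

### 2.1 Portfolio liquidation with unobserved liquidity

Let $\mathbb F=(\mathcal F_t)_{t\le T}$ satisfy the usual conditions, and let $B$ be a Brownian motion independent of $\mathcal F_T$. The filtration generated by $\mathbb F$ and $B$ is denoted by $\mathbb I=(\mathcal I_t)$. The *total impact factor* $\Gamma$, the *resilience* $\rho\ge0$ and the *risk factor* $\lambda\ge0$ are bounded and $\mathbb F$-progressive. The *transient impact factor* is
$$\gamma_t=\bar\gamma+\alpha\Gamma_t,$$
with constants $\bar\gamma\ge0$ and $\alpha\in[0,1]$. The remainder $\Gamma-\gamma$ is permanent.

Fix $x_0,\sigma>0$. A trading rate $\xi$ determines the portfolio, the transient impact and the price through
$$
\begin{aligned}
dX_t&=\xi_t\,dt, & X_0&=x_0,\\
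dY_t&=(\gamma_t\xi_t-\rho_tY_t)\,dt, & Y_0&=0,\\
dP_t&=(\Gamma_t\xi_t-\rho_tY_t)\,dt+\sigma\,dB_t,\qquad & P_0&=0.
\end{aligned}\tag{2.1}
$$
We add a superscript $\xi$ when needed. The model of [12] has $\Gamma=\gamma$ constant. Purely transient impact with stochastic depth corresponds to $\bar\gamma=0$ and $\alpha=1$.

Public information is a subfiltration $\mathbb H=(\mathcal H_t)$ of $\mathbb F$. An *$\mathbb H$-feedback* is a map $\mathsf u:[0,T]\times\Omega\times\mathcal C\to\mathbb R$ that is progressive for $(\mathcal H_t\otimes\mathcal B_t)$. The set $\mathcal A(\mathbb H)$ of admissible strategies consists of all $\xi\in\mathcal L^2(\mathbb I)$ such that $X_T^\xi=0$ and $\xi_t=\mathsf u_t(P^\xi)$ a.e. for some $\mathbb H$-feedback $\mathsf u$. For $\eta\ge0$, put
$$
J^\eta(\xi)=\mathbb E\Big[\frac\eta2\int_0^T\xi_t^2\,dt+\int_0^TP_t\,dX_t+\frac12\int_0^T\lambda_tX_t^2\,dt\Big],\qquad V^\eta(\mathbb H)=\inf_{\xi\in\mathcal A(\mathbb H)}J^\eta(\xi).
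$$
Exchanging two infima gives $V^0(\mathbb H)=\lim_{\eta\downarrow0}V^\eta(\mathbb H)\in[-\infty,\infty)$. The full-information value is $V^\eta(\mathbb F)$.

Let $\mathbb H^\Gamma=(\mathcal H^\Gamma_t)$ be generated by $\mathbb H$ and $\int_0^\cdot\Gamma_s\,ds$. Our first result is proved in Section 3.2.

**Theorem 2.1.** *For every subfiltration $\mathbb H$ of $\mathbb F$,*
$$\lim_{\eta\downarrow0}V^\eta(\mathbb H)=\lim_{\eta\downarrow0}V^\eta(\mathbb H^\Gamma).$$

To compare this limit with the full-information one, we impose a convexity condition of the kind used in [1, 2].

**Assumption 2.2.** We have $d\Gamma_t=\mu_t\,dt+\nu_t\cdot dW_t$ for a multidimensional $\mathbb F$-Brownian motion $W$ and bounded progressive $\mu,\nu$. The processes
$$\gamma\qquad\text{and}\qquad\psi:=2\rho\gamma+\alpha\mu-\alpha^2|\nu|^2/\gamma$$
are bounded below by a positive constant, and $\tilde\lambda:=\lambda+(1-\alpha)\mu\ge0$.

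For a square-integrable process $X$, progressive in a filtration for which $W$ is a Brownian motion, define
$$dZ_t=X_t\,d\gamma_t+\rho_t(\gamma_tX_t-Z_t)\,dt,\qquad Z_0=\gamma_0x_0,\tag{2.2}$$
$$\bar J(X)=\mathbb E\Big[\frac{\Gamma_0x_0^2}2+\int_0^T\Big(\frac{\lambda_t+\mu_t+2\rho_t\gamma_t}2X_t^2-\rho_tX_tZ_t\Big)dt\Big].\tag{2.3}$$
This way of extending the cost functional is due to [2]. The following lemma is a version of their results, and we include a short proof in Section 3.3.

**Lemma 2.3.** *Under Assumption 2.2, $\bar J$ has a unique minimizer $\hat X^0$ in $\mathcal L^2(\mathbb F)$, and $\bar J(\hat X^0)=V^0(\mathbb F)$. For $\xi\in\mathcal A(\mathbb F)$, we have $Z=\gamma X^\xi-Y^\xi$, $J^0(\xi)=\bar J(X^\xi)$ and*
$$C^{-1}\|X^\xi-\hat X^0\|^2\le J^0(\xi)-V^0(\mathbb F)\le C\|X^\xi-\hat X^0\|^2.\tag{2.4}$$

The next theorem says exactly when the partially informed investor can attain $\hat X^0$ in the limit. It is proved in Section 3.4.

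**Theorem 2.4.** *Under Assumption 2.2, the following are equivalent.*

i) *$\lim_{\eta\downarrow0}V^\eta(\mathbb H)=V^0(\mathbb F)$.*

ii) *$\hat X^0_t$ is $\mathcal H^\Gamma_t$-measurable for almost every $t$.*

*In this case $\|X^{\xi^\eta}-\hat X^0\|\to0$ for all $\xi^\eta\in\mathcal A(\mathbb H)$ with $J^\eta(\xi^\eta)-V^\eta(\mathbb H)\to0$.*

### 2.2 The cost of learning in a factor model

We now let the coefficients depend on a hidden scalar factor $U$ and a public factor $\chi\in\mathbb R^n$, where $n=0$ is allowed.

**Assumption 2.5.** The filtration $\mathbb F$ is generated by a $(1+n)$-dimensional Brownian motion $W=(W^U,W^\chi)$, and $\mathbb H$ is generated by $W^\chi$. The factors have deterministic initial values and satisfy
$$dU_t=m^U(t,U_t,\chi_t)\,dt+dW^U_t,\qquad d\chi_t=m^\chi(t,\chi_t)\,dt+s^\chi(t,\chi_t)\,dW_t^\chi,$$
where $s^\chi(s^\chi)^\top$ is uniformly positive definite. Moreover,
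$$(\Gamma_t,\rho_t,\lambda_t)=(g,f^\rho,f^\lambda)(t,U_t,\chi_t).$$
All these functions are bounded with bounded derivatives of every order, and Assumption 2.2 holds at every point of the state space.

We use the same symbol for a function of $(t,u,x)$ and for its value along $(t,U_t,\chi_t)$. A prime denotes $\partial_u$. Let $\mathcal G$ be the generator of $(U,\chi)$ and $\Sigma=\operatorname{diag}(1,s^\chi)$, so that $\mu=(\partial_t+\mathcal G)g$ and $\nu=\Sigma^\top\nabla g$. Consider the Riccati equation
$$(\partial_t+\mathcal G)A-2\rho A+\kappa\beta^2=0,\qquad A(T,\cdot)=0,\tag{2.5}$$
where
$$\kappa=\lambda+\mu+2\rho\gamma-\alpha^2|\nu|^2A,\qquad \beta=\frac{\rho+(\alpha\mu+\rho\gamma)A+\alpha\,\nu\cdot\Sigma^\top\nabla A}{\kappa}.$$

**Lemma 2.6.** *Under Assumption 2.5, equation (2.5) has a unique solution with bounded derivatives of every order and $0\le A\le1/\gamma$. In particular, $\kappa\ge\psi$. For every $X$ as in (2.2),*
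$$\bar J(X)=V^0(\mathbb F)+\frac12\,\mathbb E\int_0^T\kappa_t(X_t-\beta_tZ_t)^2\,dt.\tag{2.6}$$
*Moreover, $\hat X^0=\beta\hat Z^0$, where $d\hat Z^0=\hat Z^0\big(\beta\,d\gamma+\rho(\gamma\beta-1)\,dt\big)$ and $\hat Z_0^0=\gamma_0x_0$.*

The proof is in Section 4.1. If $\alpha=0$, then $\hat X^0$ is the semimartingale strategy of [12] on $[0,T)$ with risk factor $\lambda+\mu$, and $1-\gamma A$ is the process called $B^0$ there. In general, the coefficient of $dW^U$ in $d\hat X^0$ is
$$\theta=\hat Z^0(\beta'+\alpha\beta^2g').\tag{2.7}$$
We require that the hidden factor can be recovered from $\Gamma$, in the sense that
$$g'(t,u,x)\ge C^{-1}e^{-C(|u|+|x|)}.\tag{2.8}$$

A heuristic calculation suggests what to expect. Trading at a large speed $|\xi|$ locates $U$ with Kalman–Bucy error variance $\sigma/(g'|\xi|)$. By (2.6), the loss per unit of time should be
$$\frac{\kappa\theta^2}2\,\frac{\sigma}{g'|\xi|}+\frac\eta2\xi^2.$$
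Minimizing over $|\xi|$ and integrating gives $\Lambda\eta^{1/3}$, where
$$\Lambda:=\frac32\,\mathbb E\int_0^T\Big(\frac{\sigma\kappa_t\theta_t^2}{2g'_t}\Big)^{2/3}dt.\tag{2.9}$$
This constant is finite because $\theta$ and $1/g'$ have bounded moments of all orders. The following theorem is proved in Sections 4.2–4.4.

**Theorem 2.7.** *Let Assumption 2.5 and (2.8) hold, and put $\mathcal R(\eta)=V^\eta(\mathbb H)-V^0(\mathbb F)$.*

i) *For every $\alpha\in[0,1]$,*
$$\Lambda\le\liminf_{\eta\downarrow0}\frac{\mathcal R(\eta)}{\eta^{1/3}}\le\limsup_{\eta\downarrow0}\frac{\mathcal R(\eta)}{\eta^{1/3}}<\infty.$$

ii) *If $\alpha=0$, then*
$$V^\eta(\mathbb H)=V^0(\mathbb F)+\Lambda\eta^{1/3}+o(\eta^{1/3}).$$

iii) *We have $V^\eta(\mathbb F)-V^0(\mathbb F)=O(\eta^{1/2})$. Hence i) and ii) also hold with $V^\eta(\mathbb F)$ in place of $V^0(\mathbb F)$.*

The theorem determines how fast a good strategy must trade.

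**Corollary 2.8.** *In the setting of Theorem 2.7, let $\Lambda>0$ and $\xi^\eta\in\mathcal A(\mathbb H)$. The following hold as $\eta\downarrow0$.*

i) *If $J^\eta(\xi^\eta)-V^\eta(\mathbb H)=O(\eta^{1/3})$, then $C^{-1}\eta^{-2/3}\le\|\xi^\eta\|^2\le C\eta^{-2/3}$.*

ii) *If $\alpha=0$ and $J^\eta(\xi^\eta)-V^\eta(\mathbb H)=o(\eta^{1/3})$, then $\frac\eta2\|\xi^\eta\|^2\sim\frac13\Lambda\eta^{1/3}$.*

iii) *If $\|\xi^\eta\|^2=O(\eta^{-1/2})$, then $J^\eta(\xi^\eta)-V^0(\mathbb F)\ge C^{-1}\eta^{1/4}$.*

**Remark 2.9.** The constant $\Lambda$ is positive unless $\theta$ vanishes a.e. If $\rho(T,\cdot)>0$, then at time $T$
$$\beta'+\alpha\beta^2g'=-\beta^2\big(\alpha g+(\lambda+\mu)/\rho\big)'.$$
The factors have full support and $\hat Z^0>0$. Thus $\Lambda>0$ as soon as $\alpha g+(\lambda+\mu)/\rho$ depends on $u$ at time $T$.

For $\alpha>0$ we determine the order of $\mathcal R$, but not its constant. Errors in estimating past values of $\gamma$ then accumulate in the estimate of $Y$, and in our construction they contribute at the leading order.

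**Example 2.10.** Take the parameters of Figure 1 in [12]: $T=x_0=1$, $\gamma=3$, $\lambda=1$ and $\rho_t=1+0.9\sin(2.5W_t)$. Let $U=W$ be hidden, let $\alpha=0$, and add a permanent impact by setting
$$\Gamma_t=3+\varepsilon\,\mathbb E\big[(1+e^{-W_T})^{-1}\mid\mathcal F_t\big].$$
Since $\mu=0$, the process $\hat X^0$ is the limit found in [12] for every $\varepsilon\ge0$. It is random by the formula in Remark 2.9. For $\varepsilon=0$, Theorem 2.4 gives $\lim_{\eta\downarrow0}\mathcal R(\eta)>0$. For every $\varepsilon>0$, nearly optimal portfolios converge to $\hat X^0$, and
$$\mathcal R(\eta)\sim\Lambda_1(\sigma^2\eta/\varepsilon^2)^{1/3},$$
with $\Lambda_1>0$ independent of $\varepsilon$ and $\sigma$.

## 3 Proofs for Section 2.1

Integration by parts gives $J^\eta(\xi)=\frac\eta2\|\xi\|^2+\mathbb E\,\Pi(\xi)$, where
$$\Pi(\xi)=\int_0^T\Big(-\Gamma_tX_t\xi_t+\rho_tX_tY_t+\frac{\lambda_t}2X_t^2\Big)dt.$$
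This functional is defined pathwise. Since $\sup_t(|X_t|+|Y_t|)\le C(1+|\xi|_1)$, and since $X$ and $Y$ are affine in $\xi$,
$$|\Pi(\xi)|\le C(1+|\xi|_1)^2,\qquad|\Pi(\xi)-\Pi(\tilde\xi)|\le C(1+|\xi|_1+|\tilde\xi|_1)\,|\xi-\tilde\xi|_1.\tag{3.1}$$
If $\xi^m\to\xi$ weakly in $L^2[0,T]$ for a fixed $\omega$, then $X^m\to X$ and $Y^m\to Y$ uniformly. Hence $\Pi(\xi^m)\to\Pi(\xi)$.

### 3.1 Probing the market

An *$\mathbb H$-scheme* on a grid $0=t_0<\dots<t_N=T$ consists of maps $v_k,\bar a_k:\Omega\times\mathbb R^{2k}\to\mathbb R$ for $0\le k<N$. They are $\mathcal H_{t_k}$-measurable in $\omega$. In the data $(D_1,\dots,D_k)\in\mathbb R^{2k}$ they are continuous, with polynomial growth uniformly in $\omega$. We also require $\sum_kv_k(t_{k+1}-t_k)=-x_0$ for all data.

Let $\tilde B$ be a further independent Brownian motion, defined on an extension of $\Omega$. The *ideal run* of the scheme has trading rate $\xi=v_k$ and amplitude $\bar a=\bar a_k$ on $(t_k,t_{k+1}]$, with the data given recursively by
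$$D_{k+1}=\Big(P^\xi_{t_{k+1}}-P^\xi_{t_k},\ \ \bar a_k\int_{t_k}^{t_{k+1}}\Gamma_t\,dt+\sigma(\tilde B_{t_{k+1}}-\tilde B_{t_k})\Big).$$
It has access to an extra signal about $\Gamma$. The next lemma bounds the price of that signal.

**Lemma 3.1.** *For the ideal run of any $\mathbb H$-scheme and any $\eta\ge0$,*
$$V^\eta(\mathbb H)\le J^\eta(\xi)+\frac\eta2\|\bar a\|^2.$$

*Proof.* Divide each grid interval into $2m$ equal parts, and let $s_m$ take the values $+1$ and $-1$ alternately on them. On $(t_k,t_{k+1}]$ use the rate $\xi^m=v_k+\bar a_ks_m$, with $v_k,\bar a_k$ evaluated at the data
$$D^m_{j+1}=\Big(\int_{t_j}^{t_{j+1}}dP^{\xi^m},\ \int_{t_j}^{t_{j+1}}s_m\,dP^{\xi^m}\Big),\qquad j<k.$$
These are finite combinations of observed prices. Since $s_m$ has mean zero on each grid interval, $\xi^m\in\mathcal A(\mathbb H)$ and
$$\int_{t_k}^{t_{k+1}}(\xi^m_t)^2\,dt=(v_k^2+\bar a_k^2)(t_{k+1}-t_k).$$

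The realized cost depends on $B$ only through the pairs $(\int dB,\int s_m\,dB)$ over the grid intervals. These form a Gaussian vector independent of $\mathcal F_T$. It has the same law as the vector $G$ of increments of $(B,\tilde B)$, so we may replace it by $G$ when computing $J^\eta(\xi^m)$.

Now fix $\omega$ and $G$, and suppose that $D_j^m\to D_j$ for $j\le k$. As $s_m\to0$ weakly, $\xi^m\to\xi$ weakly on $[0,t_{k+1}]$ and $Y^m\to Y$ uniformly there. On the last interval,
$$\int s_m(\Gamma\xi^m-\rho Y^m)\,dt=\bar a_k\int\Gamma\,dt+\int s_m(\Gamma v_k-\rho Y^m)\,dt,$$
and the last integral tends to zero. Thus $D^m_{k+1}\to D_{k+1}$. By induction the realized costs converge. They are bounded by a polynomial in $|G|$, uniformly in $m$. Therefore $J^\eta(\xi^m)\to J^\eta(\xi)+\frac\eta2\|\bar a\|^2$. ∎

### 3.2 Proof of Theorem 2.1

Clearly $V^0(\mathbb H)\ge V^0(\mathbb H^\Gamma)$. We fix $\xi\in\mathcal A(\mathbb H^\Gamma)$ and show that $V^0(\mathbb H)\le J^0(\xi)$.

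*Step 1: bounded volume.* Follow $\xi$ until its traded volume reaches $j$, and then liquidate at a constant rate. This strategy is again given by an $\mathbb H^\Gamma$-feedback. Its final rate is the average of $\xi$ over the remaining time, so its pathwise $L^1$ and $L^2$ norms do not exceed those of $\xi$. Its volume is at most $2j+x_0$, and it equals $\xi$ on $\{|\xi|_1<j\}$. By (3.1) and dominated convergence, we may assume that $|\xi|_1\le M$ for a constant $M$.

*Step 2: elementary feedbacks.* Call a feedback elementary if it is bounded and constant on the intervals of a dyadic grid, and if its value on $(t_k,t_{k+1}]$ is an $\mathcal H_{t_k}$-measurable continuous function of the earlier grid increments of the price and of $\int\Gamma\,dt$.

Evaluated along $P^\xi$, such feedbacks are dense in the $\mathcal L^2$ space of the filtration generated by $\mathbb H^\Gamma$ and $P^\xi$. Choose elementary $v^j$ with $\|v^j(P^\xi)-\xi\|\to0$. We modify them twice.

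First, clip each successive rate so that the total volume never exceeds $M+1$. This preserves continuity. It changes $v^j(P^\xi)$ only on events of vanishing probability, so convergence persists by uniform integrability.

Second, on a dyadic interval $(T-\varepsilon,T]$ use the constant rate that liquidates the remaining position. As $j\to\infty$, the result converges to $\xi$ with its last piece replaced by its average. This in turn tends to $\xi$ as $\varepsilon\to0$.

A diagonal sequence therefore satisfies $\|v^j(P^\xi)-\xi\|\to0$. For all data it liquidates and has volume at most $2(M+1)+x_0$.

*Step 3: closing the loop.* Let $\xi^j$ be the strategy obtained by applying $v^j$ to the price it generates itself. It is defined recursively along the grid. For $o\in\mathcal C$, put
$$a(o)=\sigma^{-1}\big(\Gamma v^j(\sigma o)-\rho Y^{v^j(\sigma o)}\big).$$
We use Lemma A.1 with $\mathcal S=\mathcal F_T$. Applied to $P^{\xi^j}/\sigma$, it shows that $(\omega,P^{\xi^j}/\sigma)$ has law $Q^a$. The drift of $P^\xi/\sigma$ differs from $a(P^\xi/\sigma)$ by at most $C\|v^j(P^\xi)-\xi\|$ in norm. The functionals $\Pi(v^j(\cdot))$ are uniformly bounded by (3.1), so a second application gives
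$$\big|J^0(\xi^j)-\mathbb E\,\Pi(v^j(P^\xi))\big|\le C\|v^j(P^\xi)-\xi\|.$$
With the Lipschitz bound in (3.1), this yields $J^0(\xi^j)\to J^0(\xi)$.

*Step 4: replacing $\Gamma$ by its estimate.* Turn $v^j$ into an $\mathbb H$-scheme with constant amplitude $\bar a$. In place of each increment of $\int\Gamma\,dt$, use the second component of the datum divided by $\bar a$. As $\bar a\to\infty$, the ideal run converges pathwise and boundedly to $\xi^j$. Lemma 3.1 with $\eta=0$ gives $V^0(\mathbb H)\le J^0(\xi^j)$. Letting $j\to\infty$ completes the proof. ∎

### 3.3 Proof of Lemma 2.3

For $\xi\in\mathcal A(\mathbb F)$, the product rule shows that $\gamma X-Y$ solves (2.2) and that
$$-\int_0^T\Gamma X\xi\,dt=\frac12\Gamma_0x_0^2+\frac12\int_0^TX^2\,d\Gamma.$$
The stochastic integral against $W$ is a martingale because $\sup_t|X_t|\in L^2$. Hence $J^0(\xi)=\bar J(X^\xi)$.

For general $X$, we have $\mathbb E\sup_tZ_t^2\le C(x_0^2+\|X\|^2)$, so $\bar J$ is a continuous quadratic functional. Itô's formula for $Z^2/(2\gamma)$ gives, with $Y=\gamma X-Z$,
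$$\bar J(X)=\frac12\,\mathbb E\Big[(\Gamma_0-\gamma_0)x_0^2+\frac{Z_T^2}{\gamma_T}+\int_0^T\Big(\frac{\psi_t}{\gamma_t^2}Y_t^2+\tilde\lambda_tX_t^2\Big)dt\Big].$$
The homogeneous part of $\bar J$ is obtained by setting $x_0=0$. In that case, substituting $X=(Y+Z)/\gamma$ into (2.2) and using Gronwall's lemma gives $\|X\|\le C\|Y\|$. Thus $\bar J$ is strongly convex. It has a unique minimizer $\hat X^0$, and $\bar J(X)-\bar J(\hat X^0)$ is comparable to $\|X-\hat X^0\|^2$ on $\mathcal L^2(\mathbb F)$.

Freezing the path of $B$ and using Fubini's theorem extends this comparison to $X^\xi$ for $\xi\in\mathcal A(\mathbb F)$. Freezing $\tilde B$ as well extends it to ideal runs.

It remains to approximate $\hat X^0$. For $t_k=kT/N$, let $X^{(N)}$ be piecewise linear with
$$X^{(N)}_{t_0}=X^{(N)}_{t_1}=x_0,\qquad X^{(N)}_{t_k}=\frac NT\int_{t_{k-2}}^{t_{k-1}}\hat X^0_t\,dt\quad(2\le k<N),\qquad X^{(N)}_T=0.\tag{3.2}$$
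Its derivative belongs to $\mathcal A(\mathbb F)$, and $\|X^{(N)}-\hat X^0\|\to0$ by continuity of translations in $L^2$. Hence $V^0(\mathbb F)=\bar J(\hat X^0)$, and (2.4) follows. ∎

### 3.4 Proof of Theorem 2.4

Under ii), the strategies (3.2) belong to $\mathcal A(\mathbb H^\Gamma)$. Thus $V^0(\mathbb H^\Gamma)=V^0(\mathbb F)$, and Theorem 2.1 gives i). The convergence of portfolios follows from i) and (2.4).

Conversely, assume i). By (2.4) there are $\xi^j\in\mathcal A(\mathbb H)$ with $\|X^j-\hat X^0\|\to0$. Along a subsequence, $X^j_t\to\hat X^0_t$ in $L^2(\mathbb P)$ for almost every $t$. Fix such a $t$, write $\mathcal K=\mathcal H^\Gamma_t$, and suppose that $\hat X^0_t$ is not $\mathcal K$-measurable. Its regular conditional law is then non-degenerate with positive probability. So there are $\varepsilon>0$ and $F\in\mathcal K$ with $\mathbb P(F)>0$ such that
$$\inf_{y\in\mathbb R}\mathbb P\big(|\hat X^0_t-y|>\varepsilon\mid\mathcal K\big)\ge\varepsilon\quad\text{on }F.\tag{3.3}$$

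We remove the resilience term from the price by a change of measure. Put
$$\tilde Y^j=\int_0^\cdot\gamma\xi^j\,ds=Y^j+\int_0^\cdot\rho Y^j\,ds.$$
The pathwise $L^2[0,s]$ norms of $Y^j$ and $\tilde Y^j$ are comparable, uniformly in $s$, and $\sup_j\|\tilde Y^j\|<\infty$. Let $\tau_j$ be the first time at which $\int_0^\cdot(\tilde Y^j)^2\,ds$ reaches $R$ or $\int_0^\cdot(\xi^j)^2\,ds$ reaches $R_j$, capped at $t$. Choose $R$ independently of $j$, and then $R_j$, so that $E_j=\{\tau_j=t\}$ has probability at least $1-\mathbb P(F)/2$. Define
$$\frac{d\mathbb P^j}{d\mathbb P}=\exp\Big(\frac1\sigma\int_0^{\tau_j}\rho Y^j\,dB-\frac1{2\sigma^2}\int_0^{\tau_j}(\rho Y^j)^2\,ds\Big).$$
The last integral is at most $CR$. These densities and their inverses are therefore bounded in $L^2(\mathbb P)$. Hence a sequence of events has vanishing probability under $\mathbb P$ if and only if it does under $\mathbb P^j$.

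The process $B$ remains a Brownian motion if $\mathcal F_T$ is added at time zero. Consequently $\mathbb P^j=\mathbb P$ on $\mathcal F_T$, and $B^j=B-\sigma^{-1}\int_0^{\cdot\wedge\tau_j}\rho Y^j\,ds$ is a $\mathbb P^j$-Brownian motion in the enlarged filtration. The process
$$O^j=B^j+\frac1\sigma\int_0^{\cdot\wedge\tau_j}\Gamma\xi^j\,ds$$
equals $P^{\xi^j}/\sigma$ up to $\tau_j$. Its drift is thus a non-anticipating functional of $O^j$ with $\mathcal K$-measurable parameters and bounded $L^2[0,T]$ norm. By Lemma A.1, the $\mathbb P^j$-law of $(\omega,O^j)$ on $\mathcal F_T\otimes\mathcal B_T$ has a $\mathcal K\otimes\mathcal B_T$-measurable density with respect to $\mathbb P\otimes\mathbb W$. So $O^j$ and $\mathcal F_T$ are conditionally independent given $\mathcal K$ under $\mathbb P^j$.

Both $E_j$ and $X^j_t1_{E_j}$ are measurable for $\mathcal K\vee\sigma(O^j)$. Hence (3.3) implies
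$$\varepsilon\,\mathbb P^j(F\cap E_j)\le\mathbb P^j\big(|X^j_t-\hat X^0_t|>\varepsilon\big)\to0.$$
It follows that $\mathbb P(F\cap E_j)\to0$. This contradicts $\mathbb P(F\cap E_j)\ge\mathbb P(F)/2$. ∎

## 4 Proofs for Section 2.2

### 4.1 Proof of Lemma 2.6

In $\kappa$ and $\beta$, replace each undifferentiated $A$ by $(A\vee0)\wedge\gamma^{-1}$. Then $\kappa\ge\psi$, and (2.5) becomes a uniformly parabolic semilinear Cauchy problem. Its nonlinearity is locally Lipschitz, uniformly over the state space, and grows at most linearly in $A$ and quadratically in $\nabla A$. Such a problem has a solution in a global Hölder class $C^{1+\varepsilon/2,2+\varepsilon}$ by [14, Chapter V, Theorem 8.1].

The left side of (2.5) is non-negative at $A=0$. At $A=1/\gamma$ it equals
$$-\frac\psi{\gamma^2}+\frac{\psi^2}{\gamma^2(\tilde\lambda+\psi)}\le0.$$
All gradients involved are bounded, so the linear maximum principle applies to differences. It gives $0\le A\le1/\gamma$ and uniqueness. The truncation is therefore inactive, and Schauder estimates bound the higher derivatives.

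By Itô's formula and (2.5), the drift of $AZ^2/2$ is
$$\frac12\alpha^2|\nu|^2AX^2+(\kappa\beta-\rho)XZ-\frac12\kappa\beta^2Z^2.$$
Its local martingale part is a martingale, because $\sup_t|Z_t|\in L^2$ and $\|X\|<\infty$. Subtracting this drift from the integrand in (2.3) gives
$$\bar J(X)=\frac12(\Gamma_0-\gamma_0^2A_0)x_0^2+\frac12\,\mathbb E\int_0^T\kappa(X-\beta Z)^2\,dt.$$
The last term vanishes for $X=\beta\hat Z^0$, which proves the remaining claims. ∎

For the rest of this section, put
$$h=\eta^{1/3},\qquad c=\frac{\kappa\theta^2}2,\qquad d=\frac{\sigma^2}{(g')^2},\qquad\ell=\frac32c^{2/3}d^{1/3}.$$
Then $\Lambda=\mathbb E\int_0^T\ell_t\,dt$.

### 4.2 The lower bound

It suffices to consider a sequence $\eta\to0$ and strategies $\xi=\xi^\eta\in\mathcal A(\mathbb H)$ with $J^\eta(\xi)-V^0(\mathbb F)\le Ch$. By (2.4) and (2.2), $\|X-\hat X^0\|+\|Z-\hat Z^0\|\to0$, and $\|Y\|$ is bounded.

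Fix $K,L,M,R\ge1$. Constants below may depend on them. Let $t_i=iLh$ and $I_i=[t_i,t_{i+1}]$ for $0\le i<\lfloor T/(Lh)\rfloor$. Define
$$\mathsf C_i=h^{-2}\int_{I_i}\Big(\frac{\kappa_t}2(X_t-\beta_tZ_t)^2+\frac\eta2\xi_t^2\Big)dt.$$
By (2.6),
$$h^{-1}\big(J^\eta(\xi)-V^0(\mathbb F)\big)\ge h\sum_i\mathbb E\,\mathsf C_i.\tag{4.1}$$

*Step 1: reduction to an estimation problem.* The Itô process $\beta Z$ has drift bounded by $C(|X|+|Z|)$. Its diffusion vector $Z\Sigma^\top\nabla\beta+\alpha\beta X\nu$ converges in norm to the diffusion vector $\Theta=(\theta,\Theta^\chi)$ of $\hat X^0$. The latter is continuous in time as an $L^2(\mathbb P)$-valued map. The Itô isometry therefore gives, for $t\in I_i$,
$$\beta_tZ_t=\beta_{t_i}Z_{t_i}+\Theta_{t_i}\cdot(W_t-W_{t_i})+r_t,\qquad\sum_i\mathbb E\int_{I_i}r_t^2\,dt=o(h).\tag{4.2}$$

Let $\mathcal D_i=\mathcal I_{t_i}\vee\mathcal H_T$ and $G_i=\{c_{t_i},d_{t_i}\in(1/K,K)\}$. On $G_i$, both $|\theta_{t_i}|$ and $g'_{t_i}$ are bounded above and away from zero. For $t=t_i+hs$ with $s\in[0,L]$, put
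$$w_s=\frac{W^U_t-W^U_{t_i}}{\sqrt h},\qquad O_s=\frac{P_t-P_{t_i}}{\sigma\sqrt h},\qquad a_s=\frac{hg'_{t_i}\xi_t}\sigma,$$
and, on $G_i$,
$$y_s=\frac{X_t-\beta_{t_i}Z_{t_i}-\Theta^\chi_{t_i}\cdot(W^\chi_t-W^\chi_{t_i})}{\theta_{t_i}\sqrt h}.$$
The process $w$ is a Brownian motion independent of $\mathcal D_i$. By admissibility, $a$ and $y$ are non-anticipating functionals of $O$ with $\mathcal D_i$-measurable parameters. On $G_i$,
$$\mathsf C_i=\int_0^L\frac{\kappa_t}2\Big(\theta_{t_i}(y_s-w_s)-\frac{r_t}{\sqrt h}\Big)^2ds+\frac{d_{t_i}}2\int_0^La_s^2\,ds.$$

On $G_i$, let $\tau$ be the first time at which $\int_0^\cdot a_s^2\,ds$ reaches $R$, capped at $L$. Off $G_i$, set $\tau=0$. Define the uniformly bounded variables
$$\Phi_i=1_{G_i}\Big(c_{t_i}\int_0^L\big[(y_s1_{s<\tau}-w_s)^2\wedge M\big]\,ds+\frac{d_{t_i}}2\int_0^\tau a_s^2\,ds\Big).$$
On $G_i\cap\{\tau<L\}$ we have $\mathsf C_i\ge d_{t_i}R/2$, and so $\Phi_i\le(1+2K^2LM/R)\,\mathsf C_i$. On $G_i\cap\{\tau=L\}$, the Lipschitz continuity of $z\mapsto z^2\wedge M$ gives
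$$\Phi_i\le\mathsf C_i+C\int_0^L\big(|\kappa_t-\kappa_{t_i}|+h^{-1/2}|r_t|\big)\,ds.$$
In view of (4.2),
$$h\sum_i\mathbb E\,\Phi_i\le\Big(1+\frac{2K^2LM}R\Big)\,h\sum_i\mathbb E\,\mathsf C_i+o(1).\tag{4.3}$$

*Step 2: comparison with a Gaussian experiment.* Switch off the drift of $O$ after $\tau$. This does not affect $\Phi_i$. Before $\tau$, the drift is $b_s=\sigma^{-1}\sqrt h\,(\Gamma_t\xi_t-\rho_tY_t)$. Taylor's formula gives
$$\Gamma_t=g(t,U_{t_i},\chi_t)+\sqrt h\,g'_{t_i}w_s+\varrho_t,\qquad\mathbb E\sup_{t\in I_i}\varrho_t^2\le Ch^2.$$
Put $a^0_s=\sigma^{-1}\sqrt h\,g(t,U_{t_i},\chi_t)\,\xi_t$. This is also a non-anticipating functional of $O$ with $\mathcal D_i$-measurable parameters, and
$$b_s-a^0_s-a_sw_s=\frac{\varrho_ta_s}{\sqrt h\,g'_{t_i}}-\frac{\sqrt h}\sigma\rho_tY_t.$$
Since $\int_0^\tau a_s^2\,ds\le R$,
$$\varepsilon_i^2:=\mathbb E\int_0^\tau(b_s-a_s^0-a_sw_s)^2\,ds\le Ch+C\,\mathbb E\int_{I_i}Y_t^2\,dt.$$
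The Cauchy–Schwarz inequality yields $h\sum_i\varepsilon_i\le C\sqrt h$.

Apply Lemma A.1 with $\mathcal S=\mathcal F_T\vee\mathcal I_{t_i}$ and comparison drift $(a^0_s+a_sw_s)1_{s<\tau}$. The expectation of $\Phi_i$ under the resulting measure differs from $\mathbb E\,\Phi_i$ by at most $C\varepsilon_i$. On $G_i$ we have $\ell_{t_i}^2/(2c_{t_i})\le2K$, so Lemma A.2 gives
$$\mathbb E\,\Phi_i\ge\vartheta(M/L)\,\mathbb E\big[1_{G_i}(L\ell_{t_i}-2K)\big]-C\varepsilon_i.$$

*Step 3: summation.* Combine this with (4.1) and (4.3). The paths of $c$ and $d$ are continuous, so Fatou's lemma gives
$$\liminf_{\eta\to0}\frac{J^\eta(\xi)-V^0(\mathbb F)}h\ge\frac{\vartheta(M/L)}{1+2K^2LM/R}\Big(\mathbb E\int_0^T\ell_t1_{\{c_t,d_t\in(1/K,K)\}}\,dt-\frac{2KT}L\Big).$$
Let $R$, $M$, $L$ and $K$ tend to infinity, in this order. The right side tends to $\Lambda$, which proves the first inequality in Theorem 2.7 i). ∎

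### 4.3 The upper bounds

We construct a scheme and apply Lemma 3.1. Fix $K\ge1$ and continuous functions $\mathfrak a,\mathfrak q$ of $(t,u,x,z)$ with values in $[1/K,K]$. They will set the probing amplitude and the gain of a filter. Use the grid $t_k=k\Delta$, where
$$\Delta=\frac TN,\qquad N=\begin{cases}\lceil KT/h\rceil,&\alpha>0,\\ \lceil Th^{-4/3}\rceil,&\alpha=0,\end{cases}\qquad\delta=\frac\Delta h.$$
In both cases, for small $h$,
$$\delta\le1/K,\qquad\alpha+\sqrt\Delta\le C\delta,\qquad h/\delta\le C\sqrt\Delta.\tag{4.4}$$
In this subsection, $O(\varepsilon)$ denotes a variable whose $L^p$ norm is at most $C_p\varepsilon$ for every $p<\infty$, uniformly in the time index. We write $\mathbb E_k$ for conditional expectation given $(W,B,\tilde B)$ up to time $t_k$.

**The scheme.** We update estimates $\hat\Gamma_k,\hat U_k,\tilde U_k,\hat Z_k$, starting from the known values $\Gamma_0,U_0,U_0,Z_0$. Put
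$$(a_k,q_k)=(\mathfrak a,\mathfrak q)(t_k,\hat U_k,\chi_{t_k},\hat Z_k),$$
and use the amplitude $\bar a_k=a_k/h$. Dividing the extra signal by $a_{k-1}\delta$ gives
$$\hat\Gamma_k=\frac1\Delta\int_{t_{k-1}}^{t_k}\Gamma_t\,dt+n_k,\qquad n_k=\frac{\sigma(\tilde B_{t_k}-\tilde B_{t_{k-1}})}{a_{k-1}\delta}=O(\sqrt{h/\delta}).$$
Let $\hat U_k$ be the point of $[-1/h,1/h]$ at which $g(t_k,\cdot,\chi_{t_k})$ is closest to $\hat\Gamma_k$. Set
$$\hat\rho_k=f^\rho(t_k,\hat U_k,\chi_{t_k}),\qquad\hat Y_k=\gamma(t_k,\hat U_k,\chi_{t_k})\,x_k-\hat Z_k,$$
and
$$
\begin{aligned}
\tilde U_k&=\tilde U_{k-1}+\delta q_{k-1}(\hat U_k-\tilde U_{k-1}),\\
\hat Z_k&=\hat Z_{k-1}+\alpha x_{k-1}(\hat\Gamma_k-\hat\Gamma_{k-1})+\Delta\,\hat\rho_k\hat Y_{k-1},\\
x_{k+1}&=\beta(t_k,\tilde U_k,\chi_{t_k})\,\hat Z_k\quad(0\le k\le N-2),\qquad x_N=0.
\end{aligned}
$$
The rate on $(t_k,t_{k+1}]$ is $(x_{k+1}-x_k)/\Delta$. These maps are continuous and of polynomial growth in the data, so they form an $\mathbb H$-scheme. Let $\xi,X,Z$ refer to its ideal run.

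*Step 1: the error in the factor.* We have
$$\hat\Gamma_k-\Gamma_{t_k}=n_k+O(\sqrt\Delta)=O(\sqrt{h/\delta}).$$
Let $\underline g$ be the infimum of $g'(t_k,\cdot,\chi_{t_k})$ within distance $1$ of $U_{t_k}$. By (2.8) and the Gaussian tails of the factors, $1/\underline g=O(1)$. The event
$$\big\{|U_{t_k}|\le h^{-1}-1,\ \ |\hat\Gamma_k-\Gamma_{t_k}|\le\underline g\big\}$$
therefore fails with probability smaller than any power of $h$. On this event, $g(t_k,\hat U_k,\chi_{t_k})=\hat\Gamma_k$, and the first-order expansion of the inverse function has error at most $C(\hat\Gamma_k-\Gamma_{t_k})^2/\underline g^3$. Off this event we use $|\hat U_k|\le1/h$. With (4.4), we obtain
$$\hat U_k-U_{t_k}=n_k/g'_{t_{k-1}}+O(\sqrt\Delta).\tag{4.5}$$

It follows that
$$\tilde U_k-U_{t_k}=(1-\delta q_{k-1})(\tilde U_{k-1}-U_{t_{k-1}})+\zeta_k+O(\delta\sqrt\Delta),$$
where
$$\zeta_k=-(W^U_{t_k}-W^U_{t_{k-1}})+\frac{\sigma q_{k-1}}{a_{k-1}g'_{t_{k-1}}}(\tilde B_{t_k}-\tilde B_{t_{k-1}}).$$
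Given the past at $t_{k-1}$, the variable $\zeta_k$ is centred Gaussian with variance $\Delta\mathsf v_{k-1}$, where $\mathsf v_k=1+d_{t_k}q_k^2/a_k^2$. Define
$$\epsilon_0=0,\qquad\epsilon_k=(1-\delta q_{k-1})\epsilon_{k-1}+\zeta_k.\tag{4.6}$$
Since $0\le1-\delta q_{k-1}\le1-\delta/K$, summing a geometric series gives
$$\tilde U_k-U_{t_k}=\epsilon_k+O(\sqrt\Delta).\tag{4.7}$$
For even $p$, expand the $p$-th power in (4.6). The odd conditional moments of $\zeta_k$ vanish, so Hölder's inequality gives
$$\|\epsilon_k\|_p^2\le(1-\delta/K)\|\epsilon_{k-1}\|_p^2+C_p\Delta.$$
Hence $\epsilon_k=O(\sqrt h)$. By (4.5) and (4.7), also $\tilde U_k-\tilde U_{k-1}=O(\sqrt\Delta)$.

*Step 2: the error in $Z$.* Let $e_k=\alpha(\hat\Gamma_k-\Gamma_{t_k})$, so that $e_0=0$. Since $\alpha\le C\delta$,
$$|\mathbb E_{k-1}e_k|\le C\Delta,\qquad\mathbb E_{k-1}|e_k|^p\le C_p\Delta^{p/2}.$$
If each $z_j$ is known at time $t_{j-1}$, the Burkholder inequality therefore gives, for $p\ge2$,
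$$\Big\|\sum_{j\le k}z_je_j\Big\|_p^2\le C_p\Delta\sum_{j\le k}\|z_j\|_p^2.\tag{4.8}$$
The same holds with $\gamma_{t_j}-\gamma_{t_{j-1}}$ in place of $e_j$. Summation by parts yields
$$\hat Z_k=Z_0+\sum_{j=1}^kx_{j-1}(\gamma_{t_j}-\gamma_{t_{j-1}})+x_ke_k-\sum_{j=1}^k(x_j-x_{j-1})e_j+\Delta\sum_{j=1}^k\hat\rho_j\hat Y_{j-1}.\tag{4.9}$$
Here $x_j$ is known at $t_{j-1}$ and $|x_j|\le C|\hat Z_{j-1}|$. By (4.8) and the discrete Gronwall lemma, $\hat Z_k$ and $x_k$ are $O(1)$. Consequently $\hat Z_k-\hat Z_{k-1}=O(\sqrt\Delta)$, and $x_{k+1}-x_k=O(\sqrt\Delta)$ for $1\le k\le N-2$. Including the first and last trades,
$$\sum_{j=1}^N\|x_j-x_{j-1}\|_p^2\le C_p,\qquad\|\xi\|^2\le C/\Delta.\tag{4.10}$$

We compare (4.9) with (2.2). By (4.8) and (4.10), the first sum in (4.9) is $\int_0^{t_k}X\,d\gamma+O(\sqrt\Delta)$, and the next two terms are $O(\sqrt\Delta)$. For the last sum, (4.4) and (4.5) give
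$$\hat\rho_j=\rho_{t_{j-1}}+\frac{(f^\rho)'_{t_{j-1}}}{g'_{t_{j-1}}}\,n_j+O(\sqrt\Delta),\qquad\hat Y_j=\gamma_{t_j}x_j-\hat Z_j+O(\sqrt\Delta).$$
The terms containing $n_j$ contribute a martingale of size $O(\sqrt{\Delta h/\delta})=O(h)$, and $h\le C\sqrt\Delta$. Also, $Z$ varies by $O(\sqrt\Delta)$ over a grid interval. Thus
$$\hat Z_k-Z_{t_k}=-\Delta\sum_{j<k}\rho_{t_j}(\hat Z_j-Z_{t_j})+O(\sqrt\Delta).$$
Gronwall's lemma gives $\hat Z_k-Z_{t_k}=O(\sqrt\Delta)$.

*Step 3: the order of the cost.* By Steps 1 and 2, for $t\in[t_k,t_{k+1}]$ and $1\le k\le N-2$,
$$X_t-\beta_tZ_t=Z_{t_k}\beta'_{t_k}\epsilon_k+O(\sqrt\Delta).$$
On the two remaining intervals the left side is $O(1)$. By (4.10), $\eta\|\xi\|^2=o(h)$. Write $c^h_k=\frac12\kappa_{t_k}(Z_{t_k}\beta'_{t_k})^2$. Lemma 3.1 and (2.6) give
$$
\begin{aligned}
\frac{\mathcal R(\eta)}h&\le\frac{J^\eta(\xi)+\frac\eta2\|\bar a\|^2-V^0(\mathbb F)}h\\
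&\le\Delta\sum_{k<N}\mathbb E\Big[c_k^h\frac{\epsilon_k^2}h+\frac{a_k^2}2\Big]+C\sqrt\delta+o(1).
\end{aligned}\tag{4.11}
$$
The right side is bounded. This completes the proof of Theorem 2.7 i).

*Step 4: the constant for $\alpha=0$.* Now $\delta\to0$ and $\theta=\hat Z^0\beta'$. We regard sequences indexed by $k$ as step processes on the grid. By (4.11) and (2.4), which holds for ideal runs, $X\to\hat X^0$ and $Z\to\hat Z^0$ in norm. Steps 1 and 2 then show that
$$c^h\to c,\qquad a\to\mathfrak a,\qquad q\to\mathfrak q,\qquad\mathsf v\to1+d\,\mathfrak q^2/\mathfrak a^2$$
in every $L^p(dt\otimes\mathbb P)$, $p<\infty$. Here $\mathfrak a$ and $\mathfrak q$ are evaluated at $(t,U_t,\chi_t,\hat Z^0_t)$.

Put $\Xi_k=2q_k\epsilon_k^2/h-\mathsf v_k$. Then $\Xi_k=O(1)$, and (4.6) gives
$$\mathbb E_k[\epsilon_{k+1}^2-\epsilon_k^2]=-\Delta\,\Xi_k+O(\delta\Delta).$$
For $s<t$ and bounded $\mathcal F_s$-measurable $H$, summing this identity shows that
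$$\Big|\mathbb E\Big[H\int_s^t\Xi\,dr\Big]\Big|\le C(h+\delta)\to0.$$
By density, $\mathbb E\int_0^TH\,\Xi\,dt\to0$ for every $H\in\mathcal L^2(\mathbb F)$. Take $H=c/(2\mathfrak q)$, the strong limit of $c^h/(2q)$. Since $\epsilon_k^2/h=(\Xi_k+\mathsf v_k)/(2q_k)$, inequality (4.11) yields
$$\limsup_{\eta\downarrow0}\frac{\mathcal R(\eta)}h\le\mathbb E\int_0^T\Big(\frac c{2\mathfrak q}+\frac{c\,d\,\mathfrak q}{2\mathfrak a^2}+\frac{\mathfrak a^2}2\Big)dt.$$

For fixed $\mathfrak a$, the integrand is minimal at $\mathfrak q=\mathfrak a/\sqrt d$, where it equals $c\sqrt d/\mathfrak a+\mathfrak a^2/2$. This is minimal at $\mathfrak a=(c\sqrt d)^{1/3}$, with value $\ell$.

To respect the bounds on $\mathfrak a$ and $\mathfrak q$, let $\mathfrak a$ be $(c\sqrt d)^{1/3}$ clipped to $[1/K_0,K_0]$, and let $\mathfrak q$ be $\mathfrak a/\sqrt d$ clipped to $[1/K,K]$, with $K\ge K_0$. Both are continuous functions of $(t,U_t,\chi_t,\hat Z^0_t)$. Let $K\to\infty$ and then $K_0\to\infty$. In each limit, convexity bounds the integrand by its value when the clipped variable equals $1$, and this bound is integrable. Dominated convergence gives $\limsup\mathcal R(\eta)/h\le\Lambda$. Together with Section 4.2, this proves Theorem 2.7 ii). ∎

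### 4.4 Proof of Theorem 2.7 iii) and Corollary 2.8

By Lemma 2.6, $\|\hat X^0_t-\hat X^0_s\|_2\le C|t-s|^{1/2}$. The portfolios (3.2) therefore satisfy $\|X^{(N)}-\hat X^0\|^2\le C/N$ and $\|\dot X^{(N)}\|^2\le CN$. Taking $N=\lceil\eta^{-1/2}\rceil$ in (2.4) proves Theorem 2.7 iii).

For the corollary, put
$$j_\eta=\eta^{-1/3}\big(J^\eta(\xi^\eta)-V^0(\mathbb F)\big),\qquad\iota_\eta=\tfrac12\eta^{2/3}\|\xi^\eta\|^2\le j_\eta.$$
The strategy $\xi^\eta$ is also admissible for the impact factor $s\eta$, where $s>0$ is fixed. The lower bound gives
$$j_\eta+(s-1)\iota_\eta\ge\Lambda s^{1/3}+o(1).$$
In case i), $j_\eta$ is bounded, and choosing $s$ large bounds $\iota_\eta$ away from zero. In case ii), $j_\eta\to\Lambda$, and letting $s\to1$ from each side gives $\iota_\eta\to\Lambda/3$.

For iii), apply the lower bound with impact factor $\varepsilon\eta^{3/4}$. For small $\eta$,
$$J^0(\xi^\eta)-V^0(\mathbb F)\ge\big(\tfrac12\Lambda\varepsilon^{1/3}-C\varepsilon\big)\eta^{1/4}.$$
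The coefficient is positive for small $\varepsilon$. ∎

## Appendix A Two results on controlled observations

We work on an interval $[0,L]$. Let $\mathcal S$ be a $\sigma$-field on $\Omega$. Let $a_s(\omega,o)$ be progressive for $(\mathcal S\otimes\mathcal B_s)$, with $\int_0^La_s(\omega,o)^2\,ds$ bounded, uniformly in $o$, by an integrable function of $\omega$. Novikov's condition holds for almost every fixed $\omega$. Hence
$$dQ^a=\exp\Big(\int_0^La_s\,do_s-\frac12\int_0^La_s^2\,ds\Big)\,d(\mathbb P\otimes\mathbb W)$$
is a probability measure on $\mathcal S\otimes\mathcal B_L$ with first marginal $\mathbb P$.

The first lemma is a form of Föllmer's entropy bound; see Lehec [15].

**Lemma A.1.** *Let $B$ be a Brownian motion in a filtration whose initial $\sigma$-field contains $\mathcal S$. Let $O=B+\int_0^\cdot b_s\,ds$, with $b$ progressive and square-integrable. For every bounded $\mathcal S\otimes\mathcal B_L$-measurable $\Phi$,*
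$$\big|\mathbb E\,\Phi(\omega,O)-\mathbb E_{Q^a}\Phi\big|\le\sup|\Phi|\,\Big(\mathbb E\int_0^L\big(b_s-a_s(O)\big)^2ds\Big)^{1/2}.$$
*In particular, $(\omega,O)$ has law $Q^a$ if $b=a(O)$.*

*Proof.* Let $\pi$ be the law of $(\omega,O)$, and write $\operatorname{Ent}$ for relative entropy. Suppose first that $\int b^2\,ds$ is bounded. Under the Girsanov measure $\mathbb P'$ that removes the drift, $(\omega,O)$ has law $\mathbb P\otimes\mathbb W$. Thus
$$\operatorname{Ent}(\pi\mid\mathbb P\otimes\mathbb W)\le\operatorname{Ent}(\mathbb P\mid\mathbb P')=\tfrac12\,\mathbb E\int_0^Lb_s^2\,ds.$$
Stopping and lower semicontinuity extend the resulting bound to general $b$. The logarithm of the density of $Q^a$ has $\pi$-expectation $\mathbb E\int(ab-a^2/2)\,ds$. Subtracting gives $\operatorname{Ent}(\pi\mid Q^a)\le\frac12\mathbb E\int(b-a)^2\,ds$. Pinsker's inequality concludes the proof. ∎

The second lemma bounds the cost of tracking a Brownian motion when the observation intensity is chosen adaptively. Put $\vartheta(z)=\mathbb E[\mathcal N^2\wedge z]$, with $\mathcal N$ standard normal. Then $\vartheta(z)\uparrow1$ as $z\to\infty$.

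**Lemma A.2.** *Let $\mathcal D\subset\mathcal S$, and let $w$ be an $\mathcal S$-measurable Brownian motion independent of $\mathcal D$. Let $a^0,a,y$ be progressive for $(\mathcal D\otimes\mathcal B_s)$, with $\int_0^L((a^0_s)^2+a_s^2)\,ds$ bounded. Let $c,d>0$ be $\mathcal D$-measurable, and put $\ell=\frac32c^{2/3}d^{1/3}$. Under $Q=Q^{a^0+aw}$, for every $M>0$,*
$$\mathbb E_Q\Big[\int_0^L\Big(c\big[(y_s-w_s)^2\wedge M\big]+\frac d2a_s^2\Big)ds\ \Big|\ \mathcal D\Big]\ge\vartheta(M/L)\Big(\ell L-\frac{\ell^2}{2c}\Big).$$

*Proof.* We first recall the conditionally Gaussian filter [16, Chapters 11–12]. Given $\mathcal D$ and the observation up to time $s$, Bayes' formula shows that $w|_{[0,s]}$ has density proportional to
$$\exp\Big(\int_0^sa_rw_r\,(do_r-a^0_r\,dr)-\frac12\int_0^sa_r^2w_r^2\,dr\Big)$$
with respect to Wiener measure. After integration by parts, the first term is a Wiener integral in $w$ for a fixed observation. The conditional law is therefore Gaussian, with Cameron–Martin form $\int_0^s(\dot\phi^2+a^2\phi^2)\,dr$.

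The conditional variance of $w_s$ is the supremum of $\phi(s)^2$ over the unit ball of this form. It equals $p_s=\varphi(s)/\dot\varphi(s)$, where $\ddot\varphi=a^2\varphi$, $\varphi(0)=0$ and $\dot\varphi(0)=1$. Hence
$$\dot p=1-a^2p^2,\qquad p_0=0,\qquad0\le p\le L.$$
Among intervals of a given length, a Gaussian law gives most mass to the one centred at its mean. The conditional expectation of $(y_s-w_s)^2\wedge M$ is thus at least $p_s\vartheta(M/L)$.

It remains to bound $\int_0^L(cp+da^2/2)\,ds$ pathwise. Let $F(p)=\int_0^p(\ell-cz)^+\,dz$. Then
$$0\le F\le\frac{\ell^2}{2c},\qquad\sup_{p\ge0}\,p^2(\ell-cp)^+=\frac{4\ell^3}{27c^2}=\frac d2.$$
Consequently,
$$cp+\frac d2a^2+\partial_s\big[F(p_s)\big]=cp+(\ell-cp)^++a^2\Big(\frac d2-p^2(\ell-cp)^+\Big)\ge\ell.$$
Integrating over $[0,L]$ and using $\vartheta\le1$ proves the claim. ∎
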